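\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cU}{\mathcal{U}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\exc}{exc}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{When Chance-Constrained Active Inference Is Safe}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chance-constrained Active Inference (ActInf) selects actions by minimizing free energy over beliefs that assign small probability to unsafe states. The constraints apply to what the agent believes, and the resulting objective is not convex in the actions. An agent may therefore settle on a dangerous plan while believing it to be safe. We determine conditions that exclude this, for linear dynamics with log-concave noise and convex safe regions in any dimension. Suppose that the permitted violation probabilities sum to $B$, and that $1-B$ is at least twice the largest of them. We prove that the free energy satisfies the tangent inequality of a convex function up to factors that depend only on $B$ and tend to one as $B\to0$. Every stationary plan is then within a constant factor of the global minimum. If a safe plan exists and the control prior is flat, every stationary plan satisfies the true chance constraints exactly. For Gaussian noise, expectation maximization converges to such a plan from any initialization, at a dimension-free rate. The threshold $B=1$ for near-optimality is sharp: from $B=1$ onward local minima can be arbitrarily bad, and just above it the minimum is NP-hard to approximate. With sufficiently many constraints, the agent can be trapped in unsafe plans even when very safe plans exist.
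\end{abstract}

\section{Introduction}
An agent that plans under uncertainty must often keep the probability of an accident below a given level. In stochastic control such requirements are called \emph{chance constraints} \citep{blackmore}. Active inference (ActInf) describes planning as the minimization of a free energy \citep{friston}. \citet{laar} combined the two by imposing chance constraints on the agent's beliefs. They showed that each constraint acts as an auxiliary node in a factor graph, and they computed actions by expectation maximization (EM). The approach belongs to a wider program of designing message passing algorithms through local constraints \citep{senoz}.

A constraint on a belief, however, can be met by changing the belief. The agent may expect favorable noise instead of taking precautions. Such optimism is a known difficulty for control as inference \citep{levine}, and recent work counters it by adding entropy terms to the objective \citep{lazaro,nuijten}. In chance-constrained ActInf, optimism costs free energy, and the hope is that descending the free energy leads to actions for which no optimism is needed. \citet{laar} support this with closed-loop simulations of a scalar system with a one-step horizon. We are not aware of a general guarantee.

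For a single constraint, a guarantee follows readily from the theorem of \citet{prekopa}, which also shows that the truly safe plans form a convex set. With several constraints this reasoning fails. All constraints act on one joint belief, whose density need not be log-concave, and the free energy can have non-global local minima. General results on EM do not resolve the difficulty. The scheme is an instance of posterior regularization \citep{ganchev}, where the standard guarantee is monotone improvement of the objective. The global convergence theorem of \citet{tusnady} applies to two convex sets of distributions, and a location family is not convex. The general rates of \citet{kunstner} for EM concern stationarity. Recent work also interprets path integral control as EM \citep{wang} and ActInf as a convex Markov decision process \citep{milosevic}, for objectives that differ from the one studied here.

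This paper analyzes the chance-constrained free energy globally, as a function of the plan. The decisive quantity is the \emph{total risk budget} $B$, the sum of the permitted violation probabilities. The range $B<1$ is the one in which the union bound guarantees a positive probability that the whole trajectory is safe. Our contributions are as follows.
\begin{enumerate}
\item If $B$ is below one by at least twice the largest individual budget, then the free energy is convex up to multiplicative constants. These are independent of the dimension, the noise and the number of constraints, and they tend to one as $B\to0$. (Theorem~\ref{thm:tangent})
\item Under the same condition every stationary plan is nearly optimal. If a safe plan exists, every stationary plan is safe up to an excess risk that vanishes with the weight of the control prior. (Theorem~\ref{thm:safe})
\item For Gaussian noise, EM attains these guarantees from every initialization, with explicit rates. (Theorem~\ref{thm:em})
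\item Near-optimality breaks down at $B=1$, approximation is NP-hard just above it, and safety can fail for large $B$. (Theorem~\ref{thm:fail})
\end{enumerate}

The proof writes the optimal belief as a mixture in which a random subset of the constraints is enforced exactly. Pr\'ekopa's theorem applies to each component. Individual components may pull the plan away from safety, and the main work is an inequality for random subsets showing that their average does not (Lemma~\ref{lem:core}).

\section{Problem Statement}
We write $p(E)$ for the probability of a set $E$ under a density $p$, and $\KL$ for the Kullback--Leibler divergence. Logarithms are natural, and $H_2$ is the binary entropy function.

\subsection{Generative Model}
A policy, or plan, is a vector $u$ of actions in a nonempty closed convex set $\cU\subset\R^m$. Under this policy, the future trajectory $x\in\R^n$ has density
\begin{align}
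p_u(x)=\rho(x-Gu)\,, \label{eq:model}
\end{align}
where $G$ is a matrix and $\rho$ is a positive log-concave density. This covers time-varying linear systems with Gaussian, Laplace or logistic noise. The noise may be correlated in time. As in \citep{laar}, we assume that the model is correct and consider only planning.

The safe regions $S_1,\dots,S_N\subset\R^n$ are closed and convex, and their intersection $S$ has positive volume. Typically $S_j$ restricts the state $j$ steps ahead, so that $N$ is the horizon. For an index set $A$ we write $S_A=\bigcap_{j\in A}S_j$, with $S_\emptyset=\R^n$. Constraint $j$ has risk budget $\epsilon_j\in(0,1)$, and
\begin{align*}
B=\sum_{j=1}^N\epsilon_j\,,\qquad \beta=1-B\,,\qquad \bar\epsilon=\max_j\epsilon_j\,.
\end{align*}

\subsection{Chance-Constrained Free Energy}
Minimizing over beliefs leaves a function of the policy,
\begin{align}
F(u)=\min\big\{\KL(q\|p_u):\ q(S_j)\ge1-\epsilon_j\text{ for all }j\big\}\,. \label{eq:F}
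\end{align}
A control prior proportional to $e^{-\lambda c(u)}$, with $\lambda\ge0$ and convex $c:\R^m\to[0,\infty)$, gives the objective
\begin{align*}
J(u)=F(u)+\lambda c(u)\,,\qquad J^*=\inf_{u\in\cU}J(u)\,.
\end{align*}
For a Markov chain with constraints on single states, the minimizer in \eqref{eq:F} is again a Markov chain (Lemma~\ref{lem:dual}), and the Bethe free energy is exact \citep{yedidia}. Up to a constant, $J$ is then the objective of \citet[Sec.~4]{laar} with point-mass beliefs on the controls, minimized over the state beliefs.

We call $u\in\cU$ \emph{stationary} if
\begin{align}
\langle\nabla F(u),u-v\rangle\le\lambda c(v)-\lambda c(u)\qquad\text{for all }v\in\cU\,. \label{eq:stat}
\end{align}
The gradient exists by Lemma~\ref{lem:dual}. Every local minimizer of $J$ on $\cU$ is stationary.

\subsection{Safe Beliefs and Safe Policies}
The beliefs in \eqref{eq:F} satisfy the chance constraints for every policy. We call the policy itself \emph{safe} if its excess risk
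\begin{align*}
\exc(u)=\max_j\big(1-\epsilon_j-p_u(S_j)\big)_+
\end{align*}
is zero, or equivalently if $F(u)=0$. We ask two questions:
\begin{enumerate}
\item Are stationary policies safe, and how far are they from optimal (Theorems~\ref{thm:safe} and~\ref{thm:fail})?
\item Does alternating between belief and action updates find a safe policy (Theorem~\ref{thm:em})?
\end{enumerate}
Most of our answers assume the \emph{budget condition}
\begin{align}
B+2\bar\epsilon\le1\,. \label{eq:budget}
\end{align}
For equal budgets this reads $N\le1/\epsilon-2$.

\section{Safety by Free Energy Minimization}
This section derives the optimal belief, bounds the gradient of $F$, and draws the consequences for stationary policies and for EM. Appendix~\ref{app:tools} states the standard results that we use. All proofs are in Appendix~\ref{app:proofs}.

\subsection{Optimal Beliefs}
For multipliers $\eta\in[0,\infty)^N$, define
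\begin{align*}
V_\eta(x)=\sum_j\eta_j\one[x\notin S_j]\,,\qquad Z(u,\eta)=\int p_u(x)\,e^{-V_\eta(x)}\,\mathrm{d}x\,.
\end{align*}
The first lemma is the usual duality for information projections \citep{csiszar}.

\begin{lemma}\label{lem:dual}
For every $u$,
\begin{align}
F(u)=\max_{\eta\ge0}\big\{-\eta\cdot\epsilon-\log Z(u,\eta)\big\}\,. \label{eq:dual}
\end{align}
For any maximizer $\eta$, the unique optimal belief is $q_u=p_ue^{-V_\eta}/Z(u,\eta)$, and $q_u(S_j)=1-\epsilon_j$ whenever $\eta_j>0$. The function $F$ is continuously differentiable, with $\nabla F(u)=-\nabla_u\log Z(u,\eta)$.
\end{lemma}
\begin{proof}See Appendix~\ref{pf:dual}.\end{proof}

Up to scaling, the $N$ factors of $e^{-V_\eta}$ are the auxiliary node functions of \citet{laar}. We expand their product as in the random-cluster representation of spin systems \citep{edwards}.

Fix $u$ and a maximizer $\eta$, and put $\theta_j=1-e^{-\eta_j}$. Let the random set $A_0$ contain each $j$ independently with probability $\theta_j$. Let $W$ be the set of constraints violated by an independent sample from $q_u$. We call $A=A_0\setminus W$ the \emph{enforced set}.

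\begin{lemma}\label{lem:mix}
The enforced set has distribution
\begin{align}
\P(A=T)=\P(A_0=T)\,p_u(S_T)/Z(u,\eta)\,, \label{eq:law}
\end{align}
and $q_u=\E\,p_u(\cdot\,|S_A)$. Moreover,
\begin{align}
\E\log\frac{q_u(S_A)}{p_u(S_A)}&\ge F(u)\,, \label{eq:entropy}\\
\langle\nabla F(u),u-v\rangle&\ge\E\log\frac{p_v(S_A)}{p_u(S_A)}\qquad\text{for every }v\,. \label{eq:gradient}
\end{align}
\end{lemma}
\begin{proof}See Appendix~\ref{pf:mix}.\end{proof}

\subsection{Approximate Convexity}
Suppose that $v$ is safe and $u$ is not. We would like the right side of \eqref{eq:gradient} to be positive. It need not be so term by term: violations may tend to coincide under $p_u$ and to exclude each other under $p_v$, so that $p_v(S_A)<p_u(S_A)$. Safety of $v$ does give the union bound
\begin{align*}
p_v(S_A)\ge b(A)\,,\qquad\text{where }b(A)=1-\sum_{j\in A}\epsilon_j\,.
\end{align*}
The next lemma shows that this bound suffices on average, however small the violation at $u$ may be.

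\begin{lemma}\label{lem:core}
Under \eqref{eq:budget},
\begin{align*}
\E\log\frac{b(A)}{p_u(S_A)}\ge\max\Big\{\frac{1-e^{-F(u)}}{8}\,,\ \frac{\beta}{10}\sum_j\epsilon_j\theta_j^2\Big\}\,.
\end{align*}
\end{lemma}
\begin{proof}See Appendix~\ref{pf:core}.\end{proof}

If $v$ is unsafe, the union bound holds only for the belief $q_v$. The cost of replacing $q_v$ by $p_v$ is controlled by $F(v)$.

\begin{lemma}\label{lem:compare}
Let $\Gamma=\E[q_v(S_A)-b(A)]\ge0$. Under \eqref{eq:budget},
\begin{align*}
\E\log\frac{p_v(S_A)}{b(A)}\ge\frac45\Gamma-\frac{21}{\beta^3}F(v)-\frac{\beta}{20}\sum_j\epsilon_j\theta_j^2\,.
\end{align*}
\end{lemma}
\begin{proof}See Appendix~\ref{pf:compare}.\end{proof}

Together these lemmas give our main result.

\begin{theorem}\label{thm:tangent}
Let $u$ and $v$ be any policies.
\begin{enumerate}
\item[(a)] If $B<1$, then
\begin{align}
\langle\nabla F(u),u-v\rangle\ge F(u)-\frac{F(v)+H_2(B)}{1-B}\,. \label{eq:coarse}
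\end{align}
\item[(b)] If \eqref{eq:budget} holds and $v$ is safe, then
\begin{align}
\langle\nabla F(u),u-v\rangle\ge\tfrac18\big(1-e^{-F(u)}\big)\,. \label{eq:points}
\end{align}
\item[(c)] If \eqref{eq:budget} holds, then
\begin{align}
C_BF(v)\ge\kappa_BF(u)+\langle\nabla F(u),v-u\rangle\,, \label{eq:tangent}
\end{align}
with constants $0<\kappa_B\le1\le C_B$ that depend only on $B$. One may always take $\kappa_B=1/(40\log(e/\beta))$ and $C_B=21/\beta^3$. As $B\to0$, both may be taken to be $1+O(\sqrt{B\log(1/B)})$, with an absolute implied constant.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{pf:tangent}.\end{proof}

With $\kappa_B=C_B=1$, inequality \eqref{eq:tangent} would say that $F$ is convex, which is false (Sec.~\ref{sec:nonconvex}). Inequality \eqref{eq:points} says that, at an unsafe policy, the direction towards any safe policy is a direction of strict descent.

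\subsection{Stationary Policies}
We say that $v_0$ is \emph{safe with margin} $\gamma>0$ if $p_{v_0}(S_j)\ge1-\epsilon_j+\gamma$ for all $j$.

\begin{theorem}\label{thm:safe}
Let $u$ be stationary.
\begin{enumerate}
\item[(a)] If $B<1$, then $J(u)\le(J^*+H_2(B))/(1-B)$. Under \eqref{eq:budget}, also $J(u)\le(C_B/\kappa_B)J^*$.
\item[(b)] Assume \eqref{eq:budget} and that $\cU$ contains a safe policy. If $\lambda=0$, then $u$ is safe. If $\lambda>0$, then
\begin{align*}
c(u)\le c^*\qquad\text{and}\qquad\exc(u)\le\sqrt{8\lambda c^*}\,,
\end{align*}
where $c^*=\inf\{c(v):v\in\cU\text{ is safe}\}$. If some $v_0\in\cU$ is safe with margin $\gamma$, then also $\exc(u)\le12\lambda c(v_0)/\gamma$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{pf:safe}.\end{proof}

The number $c^*$ is the optimal cost of the classical chance-constrained control problem. For $c(u)=|u|^2/2$, part (b) implies that \emph{any} choice of stationary policies converges to the solution of that problem as $\lambda\downarrow0$. Indeed, these policies are bounded, and each limit point is safe with cost at most $c^*$. Part (a) applies even when no safe policy exists, as may happen after a large disturbance.

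\subsection{Expectation Maximization}
Now let $\rho$ be Gaussian with covariance $\Sigma$, let $G$ be injective, and put $\|u\|^2=u^\top G^\top\Sigma^{-1}Gu$. From $u_0\in\cU$, EM computes the belief $q_{u_k}$ and then sets
\begin{align}
u_{k+1}=\argmin_{u\in\cU}\ \KL(q_{u_k}\|p_u)+\lambda c(u)\,. \label{eq:em}
\end{align}
This is the scheme of \citet{laar} with an exact expectation step.

\begin{theorem}\label{thm:em}
Assume \eqref{eq:budget}. Every limit point of \eqref{eq:em} is stationary, and for all $v\in\cU$ and $k\ge1$,
\begin{align*}
J(u_k)\le\frac{C_B}{\kappa_B}J(v)+\frac{2F(u_0)+\|u_0-v\|^2}{2\kappa_Bk}\,.
\end{align*}
If $\lambda=0$ and $v\in\cU$ is safe, then $u_k$ converges to a safe policy, and
\begin{align*}
\exc(u_k)^2\le1-e^{-F(u_k)}\le\frac{8\|u_0-v\|^2}{k}\,.
\end{align*}
If in addition $v$ is safe with margin $\gamma$, then $1-e^{-F(u_k)}$ is at least halved every $\lceil72\|u_0-v\|^2/\gamma^2\rceil$ iterations.
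\end{theorem}
\begin{proof}See Appendix~\ref{pf:em}.\end{proof}

\section{Examples}
The examples in this section mark the limits of the preceding results. They are analytic, and all have $\lambda=0$.

\subsection{Failure of Convexity}\label{sec:nonconvex}
Let $x=u+w\in\R^4$, where the $w_i$ are independent with density $\frac12e^{-|w_i|}$. Let $S_j=\{x_j\ge0,\ x_{j+1}\ge0\}$, with indices modulo four and a common budget $\epsilon\le1/2$.

\begin{proposition}\label{prop:nonconvex}
Along $u(t)=-(1+t,1-t,1+t,1-t)$, $|t|\le1$, the free energy is a strictly decreasing function of $|t|$.
\end{proposition}
\begin{proof}See Appendix~\ref{pf:nonconvex}.\end{proof}

Thus $F$ is not even quasi-convex, for arbitrarily small budgets. On $\cU=\{u(t):-1/2\le t\le1\}$, the policy $u(-1/2)$ is a strict local minimizer that is not global. The factor $C_B/\kappa_B$ in Theorem~\ref{thm:safe} therefore cannot be replaced by one.

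\subsection{Exhausting the Risk Budget}
Once $B\ge1$, a belief can satisfy every constraint while assigning no mass to the jointly safe region $S$. This changes the behavior of the free energy.

\begin{theorem}\label{thm:fail}
The following hold for Gaussian noise and polyhedral safe regions.
\begin{enumerate}
\item[(a)] For any budgets with $B\ge1$, there is a family of problems with $\cU=\R$ in which $J^*$ stays bounded while $F$ has local minima of arbitrarily large value.
\item[(b)] For any fixed $\delta>0$ and $C\ge1$, it is NP-hard to compute a number in $[J^*,C(J^*+1)]$ for problems in which $\cU$ is a polytope and $B\le1+\delta$.
\item[(c)] Let $\epsilon=1/K$ for an integer $K\ge2$, and let $0<\delta<\epsilon$. There is a problem with $\cU=\R$ and all budgets equal to $\epsilon$ in which some policy violates each constraint with probability at most $\delta$, while a local minimizer of $F$ violates a constraint with probability above $3/4$. From a nonempty open set of initial policies, every EM iterate violates that constraint with probability above $3/4$.
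\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{pf:fail}.\end{proof}

Theorems~\ref{thm:safe}(a) and~\ref{thm:fail}(a) give an exact threshold. For given budgets, a bound $J(u)\le C(J^*+1)$ holds for all problems and all stationary policies, with some finite $C$, if and only if $B<1$.

\subsection{Choice of Horizon}
Consider one constraint per time step with $\epsilon=0.01$, the value used by \citet{laar}. All our guarantees hold for horizons up to $98$. The first bound of Theorem~\ref{thm:safe}(a) holds up to $99$, and no bound of that form holds at $100$.

Safety can be retained at longer horizons in two ways. First, suppose that some $v\in\cU$ is \emph{jointly} safe, with $p_v(S)\ge1-\min_j\epsilon_j$. Every constraint in $A$ is tight under $q_u$, so $q_u(S_A)\le p_v(S_A)$. Lemma~\ref{lem:mix} then gives $\langle\nabla F(u),u-v\rangle\ge F(u)$ for any $B$. Second, one can split the constraints into groups that each satisfy \eqref{eq:budget}, keep a separate belief for each group, and minimize the sum of their free energies. Inequality \eqref{eq:points} can then be summed over the groups. In both cases, every stationary policy at $\lambda=0$ is safe whenever a safe policy exists.

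\section{Conclusions}
We have shown that, for linear systems with log-concave noise and convex safe regions, constraining the beliefs of an agent suffices to make its actions safe. This requires that a safe policy exists, that the control prior is flat, and that the total risk budget stays slightly below one. A proper control prior adds an excess risk that we bounded explicitly. The free energy is not convex, but it is close enough to convex that all stationary policies are nearly optimal and that EM succeeds globally for Gaussian noise. At a total budget of one, near-optimality is lost.

Our results concern exact beliefs. They do not cover the Gaussian approximation of the messages proposed by \citet{laar}, and Theorem~\ref{thm:em} counts iterations without bounding the cost of an expectation step. The constants have not been optimized. Finally, the threshold $B=1$ is proved sharp for near-optimality only. Safety holds under \eqref{eq:budget} and fails for large $B$, and the exact horizon at which it first fails remains open.

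\appendix
\section*{Appendix}
\section{Standard Results}\label{app:tools}

\paragraph{Log-concavity.} Marginals of log-concave functions are log-concave \citep{prekopa}. Hence $u\mapsto\log p_u(E)$ is concave for every convex set $E$ of positive volume.

\paragraph{Envelope theorem.} Let $\Psi(u,\eta)$ and $\nabla_u\Psi(u,\eta)$ be continuous, with $\eta$ in a compact set. If for each $u$ all maximizers $\eta$ give the same $\nabla_u\Psi$, then $\max_\eta\Psi$ is continuously differentiable with that gradient \citep{danskin}.

\paragraph{Efron--Stein inequality.} Let a random finite set $U$ contain each $j$ independently with probability $s_j$. For any function $h$ \citep[Theorem~3.1]{boucheron},
\begin{align}
\Var h(U)&\le\sum_js_j(1-s_j)\,\E\big(h(U\cup j)-h(U\setminus j)\big)^2\notag\\
&\le\E\sum_{j\in U,\ s_j<1}\big(h(U)-h(U\setminus j)\big)^2\,. \label{eq:es}
\end{align}

\paragraph{Divergence bounds.} For densities $q,p$ and a set $E$,
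\begin{align}
(q(E)-p(E))^2&\le1-e^{-\KL(q\|p)}\,, \label{eq:bh}\\
\KL(q\|p)&\ge q(E)\log\frac1{p(E)}-H_2(q(E))\,, \label{eq:fano}\\
(q(E)-p(E))^2&\le2\max\{q(E),p(E)\}\KL(q\|p)\,. \label{eq:local}
\end{align}
The first is due to \citet{bretagnolle}. The other two follow by restricting the divergence to the partition $\{E,E^c\}$. For \eqref{eq:local}, write the resulting binary divergence as $\int_{p(E)}^{q(E)}\frac{q(E)-s}{s(1-s)}\,\mathrm{d}s$.

\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:dual}}\label{pf:dual}
Let $\Psi(u,\eta)$ be the expression in braces in \eqref{eq:dual}. We have $\Psi(u,0)=0$ and $\Psi(u,\eta)\le-\eta\cdot\epsilon-\log p_u(S)$. Maximizers therefore exist, and they lie in a compact set, locally uniformly in $u$.

Take a maximizer and put $q=p_ue^{-V_\eta}/Z$. Since $\partial\Psi/\partial\eta_j=q(S_j^c)-\epsilon_j$, the belief $q$ is feasible and constraint $j$ is tight when $\eta_j>0$. For every feasible $q'$,
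\begin{align*}
\KL(q'\|p_u)=\KL(q'\|q)-\E_{q'}V_\eta-\log Z\ge\KL(q'\|q)+\Psi(u,\eta)\,,
\end{align*}
with equality at $q'=q$. This proves \eqref{eq:dual} and uniqueness.

A positive log-concave density is locally Lipschitz, unimodal on lines and exponentially decaying. Thus $\int|\partial_i\rho|\,\mathrm{d}x_i=2\max_{x_i}\rho$ is integrable over the other coordinates, and $\nabla\rho\in L^1$. It follows that $Z$ and each $p_u(S_T)$ are continuously differentiable in $u$. At a maximizer, $\nabla_u\log Z=\int q_u\nabla_u\log p_u$, which does not depend on the choice of maximizer. The envelope theorem finishes the proof. \hfill\qedsymbol

\subsection{Proof of Lemma~\ref{lem:mix}}\label{pf:mix}
Expanding a product gives
\begin{align}
e^{-V_\eta}=\prod_j\big(1-\theta_j+\theta_j\one_{S_j}\big)=\E\,\one_{S_{A_0}}\,,\qquad Z(v,\eta)=\E\,p_v(S_{A_0}) \label{eq:expand}
\end{align}
for every $v$. Given the sample $x$ from $q_u$, the event $A=T$ requires that $x\in S_T$ and that $A_0$ agrees with $T$ outside $W$. Its conditional probability is $\P(A_0=T)\one_{S_T}(x)e^{V_\eta(x)}$. The pair $(A,x)$ therefore has joint density $\P(A_0=T)\one_{S_T}(x)p_u(x)/Z$. This gives \eqref{eq:law} and the mixture formula.

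By Jensen's inequality,
\begin{align*}
\log\frac{q_u(S_A)}{p_u(S_A)}=\log\E_{p_u}\Big[\frac{q_u}{p_u}\,\Big|\,S_A\Big]\ge\E_{p_u}\Big[\log\frac{q_u}{p_u}\,\Big|\,S_A\Big]\,.
\end{align*}
Averaging with the mixture formula gives \eqref{eq:entropy}. By Lemma~\ref{lem:dual}, \eqref{eq:expand} and \eqref{eq:law}, we have $\nabla F(u)=-\E\,\nabla_u\log p_u(S_A)$. Concavity of each $\log p_u(S_T)$ gives \eqref{eq:gradient}. \hfill\qedsymbol

\subsection{Proof of Lemma~\ref{lem:core}}\label{pf:core}
\emph{Step 1: reduction to a second moment.} Constraints with $\eta_j=0$ enter neither $A_0$ nor $V_\eta$, so we discard them. The remaining ones satisfy $\P(j\in W)=\epsilon_j$. Add an index $0$ with $\eta_0=0$ and $\epsilon_0=1-\sum_{j\ge1}\epsilon_j\ge\beta$. Put $y_j=e^{\eta_j}$.

Let $U$ be the complement of $A_0$. It contains $0$, and it contains each other $j$ independently with probability $1/y_j$. Define
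\begin{align*}
b=b(A_0)=\sum_{j\in U}\epsilon_j\ge\beta\,,\qquad L=\frac1{Z(u,\eta)}=e^{F(u)+\eta\cdot\epsilon}\,,\qquad f=L\,p_u(S_{A_0})\,.
\end{align*}
From $\log s\ge1-1/s$ and \eqref{eq:law},
\begin{align}
\E\log\frac{b(A)}{p_u(S_A)}\ge\frac{L-\E[f^2/b]}{L}\,. \label{eq:second}
\end{align}

\emph{Step 2: orthogonal expansion.} For $j\ge1$, let $\chi_j=y_j\one[j\in U]-1$. These variables are independent and centered, with variances $\alpha_j=y_j-1$. Write $\chi_T$ and $\alpha_T$ for products over $j\in T$, and let $m_T=\P(T\subset W)$. Since $Lp_u=q_ue^{V_\eta}$,
\begin{align*}
f=\E_W\prod_{j\in W}(1+\chi_j)=\sum_Tm_T\chi_T\,,\qquad L=\E_W\prod_{j\in W}(1+\alpha_j)=\sum_Tm_T\alpha_T\,.
\end{align*}
Split $f=f_1+f_2$ and $L=L_1+L_2$ into the terms with $|T|\le1$ and those with $|T|\ge2$. The first parts depend only on the budgets and the multipliers:
\begin{align*}
f_1=\sum_{j\in U}\epsilon_jy_j\,,\qquad L_1=\sum_{j\ge0}\epsilon_jy_j\,.
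\end{align*}
For the second parts, orthogonality and $m_T\le\bar\epsilon$ give
\begin{align}
\E f_2=0\,,\qquad\E f_2^2=\sum_{|T|\ge2}m_T^2\alpha_T\le\bar\epsilon L_2\,. \label{eq:f2}
\end{align}

\emph{Step 3: the cross term.} Let $h(U)=f_1/b$, which is the $\epsilon$-weighted mean of the $y_j$ over $U$. Put
\begin{align*}
Y=\E\sum_{j\in U}\epsilon_j\big(y_j-h(U)\big)^2=L_1-\E[f_1^2/b]\,.
\end{align*}
For $j\in U\setminus0$,
\begin{align*}
h(U)-h(U\setminus j)=\frac{\epsilon_j\,(y_j-h(U))}{b-\epsilon_j}\,,\qquad b-\epsilon_j\ge\beta\,.
\end{align*}
Hence \eqref{eq:es} gives $\Var h\le\bar\epsilon Y/\beta^2$. Using \eqref{eq:f2}, Cauchy--Schwarz and $\bar\epsilon/\beta\le1/2$, we obtain $2\E[f_2h]\le\sqrt{L_2Y}$ and $\E[f_2^2/b]\le L_2/2$. Therefore
\begin{align}
L-\E[f^2/b]&=L_2+Y-2\E[f_2h]-\E[f_2^2/b]\notag\\
&\ge\tfrac12L_2+Y-\sqrt{L_2Y}\ \ge\ \tfrac18(L_2+2Y)\,. \label{eq:gap}
\end{align}
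The last step uses $\frac38L_2+\frac34Y\ge2\sqrt{9L_2Y/32}\ge\sqrt{L_2Y}$.

\emph{Step 4: a lower bound for $Y$.} Let $\bar b=\E b=\sum_{j\ge0}\epsilon_j/y_j\ge\beta$. Writing the weighted variance as a sum over pairs gives
\begin{align*}
2Y=\sum_{i,j\ge0}\epsilon_i\epsilon_j(y_i-y_j)^2\,\E\frac{\one[i,j\in U]}{b}\,.
\end{align*}
For $i\ne j$ we have $\E[b\,|\,i,j\in U]\le\bar b+2\bar\epsilon\le2\bar b$. By Jensen's inequality, the expectation in the sum is at least $1/(2\bar b\,y_iy_j)$. Also,
\begin{align}
\frac12\sum_{i,j\ge0}\epsilon_i\epsilon_j\frac{(y_i-y_j)^2}{y_iy_j}=L_1\bar b-1\,. \label{eq:pairs}
\end{align}
Thus $2Y\ge L_1-1/\bar b$. With \eqref{eq:second} and \eqref{eq:gap}, this yields
\begin{align*}
\E\log\frac{b(A)}{p_u(S_A)}\ge\frac18\Big(1-\frac1{L\bar b}\Big)\,.
\end{align*}

Jensen's inequality gives $\bar b\ge e^{-\eta\cdot\epsilon}$, so $L\bar b\ge e^{F(u)}$. This proves the first bound. For the second, keep only the pairs in \eqref{eq:pairs} that contain the index $0$. Since $(y_j-1)^2/y_j\ge\theta_j^2$, we get $L\bar b\ge1+X$ with $X=\beta\sum_j\epsilon_j\theta_j^2$. As $X\le\beta(1-\beta)\le1/4$, it follows that $1-1/(L\bar b)\ge4X/5$. \hfill\qedsymbol

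\subsection{Proof of Lemma~\ref{lem:compare}}\label{pf:compare}
Put $r=q_v$, and let $\ell=\log(r/p_v)$, which is bounded. Since $\beta\le b(A)\le r(S_A)\le1$,
\begin{align}
\E\log\frac{r(S_A)}{b(A)}\ge\Gamma\,. \label{eq:gain}
\end{align}
Define $\phi(x)=\E[\one_{S_A}(x)/r(S_A)]$. Then $\E_r\phi=1$ and $0\le\phi\le1/\beta$. By Jensen's inequality,
\begin{align}
\E\log\frac{p_v(S_A)}{r(S_A)}=\E\log\E_r[e^{-\ell}\,|\,S_A]\ge-\E_r[\phi\ell]\,. \label{eq:loss}
\end{align}
Let $M=20/\beta^3$ and $\psi=(M+1-\phi)/M$. Then $\psi r$ is a probability density, so
\begin{align*}
0\le\KL(\psi r\|p_v)=\E_r[\psi\log\psi]+\E_r[\psi\ell]\le\Var_r\psi+\E_r[\psi\ell]\,.
\end{align*}
Multiplying by $M$ and using $\E_r\ell=F(v)$ gives
\begin{align}
\E_r[\phi\ell]\le(M+1)F(v)+\Var_r(\phi)/M\,. \label{eq:change}
\end{align}

It remains to bound the variance. Let $W'$ be the set of constraints violated by a sample $x'$ from $r$, independent of $(A_0,W)$. Since $A\subset A_0$,
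\begin{align*}
0\le\E\frac1{r(S_A)}-\phi(x')\le\frac1\beta\,\P(A_0\cap W'\ne\emptyset\,|\,W')\,.
\end{align*}
Fix a set $T$. For $j\in T$, let $a_j\le\theta_j$ be the probability that $j$ is the smallest element of $A_0\cap T$. The sum $\sum_{j>i}a_j$ is at most the probability that $A_0\cap T$ has an element larger than $i$. Hence, by independence,
\begin{align*}
\P(A_0\cap T\ne\emptyset)^2=\sum_ja_j^2+2\sum_ia_i\sum_{j>i}a_j\le\sum_{j\in T}\theta_j^2+2\P(|A_0\cap T|\ge2)\,.
\end{align*}
Taking $T=W'$ and using $\P(j\in W')\le\epsilon_j$ gives
\begin{align*}
\beta^2\Var_r\phi\le\sum_j\epsilon_j\theta_j^2+2\P(|A_0\cap W'|\ge2)\,.
\end{align*}

On the other hand,
\begin{align*}
\Gamma\ge\E|A\cap W'|-\P(A\cap W'\ne\emptyset)\ge\P(|A\cap W'|\ge2)\,.
\end{align*}
Any two distinct indices $i,j$ both lie outside $W$ with probability at least $1/2$, because $\epsilon_i+\epsilon_j\le\min\{2\bar\epsilon,1-2\bar\epsilon\}\le1/2$. Applying this to the two smallest elements of $A_0\cap W'$ gives $\P(|A_0\cap W'|\ge2)\le2\Gamma$. Consequently
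\begin{align*}
\frac{\Var_r\phi}{M}\le\frac\beta{20}\sum_j\epsilon_j\theta_j^2+\frac\Gamma5\,.
\end{align*}
Combining this with \eqref{eq:gain}--\eqref{eq:change} proves the lemma. \hfill\qedsymbol

\subsection{Proof of Theorem~\ref{thm:tangent}}\label{pf:tangent}
Write $\Delta=\langle\nabla F(u),u-v\rangle$.

\emph{Part (a).} We have $q_v(S)\ge\beta$, and $H_2(s)/s$ is decreasing in $s$. Thus \eqref{eq:fano} gives
\begin{align}
\log\frac1{p_v(S)}\le\frac{F(v)+H_2(B)}{\beta}\,. \label{eq:joint}
\end{align}
Since $q_u(S_A)\le1$ and $S\subset S_A$, Lemma~\ref{lem:mix} gives $\Delta\ge F(u)+\log p_v(S)$. This proves \eqref{eq:coarse}.

\emph{Part (b).} Use $p_v(S_A)\ge b(A)$ in \eqref{eq:gradient} and apply Lemma~\ref{lem:core}.

\emph{Part (c), explicit constants.} Average the two bounds of Lemma~\ref{lem:core} and add Lemma~\ref{lem:compare}. By \eqref{eq:gradient},
\begin{align}
\Delta\ge\frac{1-e^{-F(u)}}{16}+\frac45\Gamma-\frac{21}{\beta^3}F(v)\,. \label{eq:combined}
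\end{align}
Let $\Lambda=\log(e/\beta)$, so that $\Lambda\ge1$ and $\Lambda\ge H_2(B)/\beta$. If $F(u)\ge2\Lambda$, then \eqref{eq:coarse} gives $\Delta\ge F(u)/2-F(v)/\beta$. Otherwise, concavity gives $1-e^{-F(u)}\ge(1-e^{-2})F(u)/(2\Lambda)$, and we use \eqref{eq:combined}. Both cases imply \eqref{eq:tangent} with the stated constants.

\emph{Part (c), small budgets.} Let $B\le1/2$ be so small that $\delta=\sqrt{H_2(B)}\le1/200$. Then $B\le\delta^2$. If $\max\{F(u),F(v)\}\ge\delta$, then $H_2(B)\le\delta(F(u)+F(v))$, and \eqref{eq:coarse} gives \eqref{eq:tangent} with constants $1+O(\delta)$.

Suppose instead that $F(u),F(v)<\delta$. By \eqref{eq:joint}, both $p_u(S)$ and $p_v(S)$ are at least $1-4\delta\ge1/2$. For $s,t\in[1/2,1]$,
\begin{align*}
\log\frac ts\ge1-\frac st=\frac ts-1-\frac{(t-s)^2}{st}\ge\frac ts-1-4(t-s)^2\,.
\end{align*}
By \eqref{eq:law}, \eqref{eq:expand} and \eqref{eq:dual},
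\begin{align*}
\E\frac{p_v(S_A)}{p_u(S_A)}=\frac{Z(v,\eta)}{Z(u,\eta)}\ge e^{F(u)-F(v)}\ge1+F(u)-F(v)\,.
\end{align*}
Hence
\begin{align}
\Delta\ge F(u)-F(v)-4\,\E\big(p_v(S_A)-p_u(S_A)\big)^2\,. \label{eq:small}
\end{align}

We split the difference into four terms by inserting $q_v(S_A)$, $b(A)$ and $q_u(S_A)$. Applying \eqref{eq:local} to $S_A^c$ gives
\begin{align*}
\big(p_v(S_A)-q_v(S_A)\big)^2\le8\delta F(v)\,,\qquad\big(p_u(S_A)-q_u(S_A)\big)^2\le8\delta F(u)\,.
\end{align*}
Both $q_v(S_A)-b(A)$ and $q_u(S_A)-b(A)$ lie in $[0,\delta]$. The first has mean $\Gamma$. For the second, Bonferroni's inequality gives, in the notation of Appendix~\ref{pf:core},
\begin{align*}
\E[q_u(S_A)-b(A)]\le\sum_{|T|=2}m_T\,\P(T\subset A)\le L_2\le L\big(1-e^{-F(u)}\big)\le2F(u)\,.
\end{align*}
Here we used $\theta_j\le\alpha_j$, then $L_1\ge e^{\eta\cdot\epsilon}$, and finally $L\le1/p_u(S)\le2$. The square of a sum of four terms is at most four times the sum of their squares, so \eqref{eq:small} becomes
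\begin{align*}
\Delta\ge(1-160\delta)F(u)-(1+128\delta)F(v)-16\delta\Gamma\,.
\end{align*}
Adding $20\delta$ times \eqref{eq:combined} cancels $\Gamma$. Dividing by $1+20\delta$ gives \eqref{eq:tangent} with constants $1+O(\delta)$. We take the weaker constants of the two cases. \hfill\qedsymbol

\subsection{Proof of Theorem~\ref{thm:safe}}\label{pf:safe}
Part (a) follows by combining \eqref{eq:stat} with \eqref{eq:coarse} or \eqref{eq:tangent}, using $c\ge0$, and taking the infimum over $v$.

For any safe $v\in\cU$, inequalities \eqref{eq:bh}, \eqref{eq:points} and \eqref{eq:stat} give
\begin{align}
\exc(u)^2\le1-e^{-F(u)}\le8\lambda\big(c(v)-c(u)\big)\,. \label{eq:excess}
\end{align}
This proves all claims of part (b) except the last.

Let $v_0$ be safe with margin $\gamma$. Then $\gamma<1$ and $\log(p_{v_0}(S_j)/(1-\epsilon_j))\ge\gamma$ for all $j$. For any unsafe $u$, put $d=\max_j\log((1-\epsilon_j)/p_u(S_j))$ and $\omega=d/(d+\gamma)$. By log-concavity, $u+\omega(v_0-u)$ is safe. Since \eqref{eq:budget} implies $\bar\epsilon\le1/3$,
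\begin{align}
\omega\le\frac{d}{\gamma(1+d)}\le\frac{1-e^{-d}}{\gamma}\le\frac{3\exc(u)}{2\gamma}\,. \label{eq:repair}
\end{align}
For this safe policy $v$, convexity gives $c(v)-c(u)\le\omega c(v_0)$. Substituting in \eqref{eq:excess} and dividing by $\exc(u)$ proves the last claim. \hfill\qedsymbol

\subsection{Proof of Theorem~\ref{thm:em}}\label{pf:em}
Given Theorem~\ref{thm:tangent}, the argument follows the usual analysis of proximal gradient descent \citep{beck}. \citet{hardt} use a weakened tangent inequality in the same way.

For Gaussian noise, Lemma~\ref{lem:dual} gives
\begin{align*}
F(u)\le\KL(q_{u_k}\|p_u)=F(u_k)+\langle\nabla F(u_k),u-u_k\rangle+\tfrac12\|u-u_k\|^2\,.
\end{align*}
The update \eqref{eq:em} is therefore a continuous map whose fixed points are the stationary policies. Strong convexity of its objective gives, for $v\in\cU$,
\begin{align}
J(u_{k+1})+\tfrac12\|v-u_{k+1}\|^2\le F(u_k)+\langle\nabla F(u_k),v-u_k\rangle+\lambda c(v)+\tfrac12\|v-u_k\|^2\,. \label{eq:three}
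\end{align}
Taking $v=u_k$ shows that $J(u_k)$ is non-increasing and that $\|u_{k+1}-u_k\|\to0$. Limit points are thus fixed points. Inserting \eqref{eq:tangent} in \eqref{eq:three} and summing gives
\begin{align*}
\sum_{i=1}^k\big(\kappa_BF(u_i)+\lambda c(u_i)\big)\le kC_BJ(v)+F(u_0)+\tfrac12\|v-u_0\|^2\,.
\end{align*}
The left side is at least $k\kappa_BJ(u_k)$, which proves the first bound.

Now let $\lambda=0$, let $v$ be safe, and put $g_k=1-e^{-F(u_k)}$. By \eqref{eq:points} and \eqref{eq:three}, the quantity
\begin{align*}
Q_k(v)=F(u_k)+\tfrac12\|v-u_k\|^2
\end{align*}
decreases by at least $g_k/8$ at step $k$. Since $p_v$ is a feasible belief, $F(u_0)\le\KL(p_v\|p_{u_0})=\frac12\|v-u_0\|^2$. As $g_k$ is non-increasing, we obtain $kg_k\le8\|v-u_0\|^2$. Inequality \eqref{eq:bh} gives $\exc(u_k)^2\le g_k$. The iterates are bounded, and any limit point $v'$ is safe. Then $Q_k(v')$ is non-increasing and tends to zero along a subsequence, so $u_k\to v'$.

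Finally, let $v$ have margin $\gamma$. Monotonicity of $Q_k(v)$ gives $\|v-u_k\|^2\le2\|v-u_0\|^2$. By \eqref{eq:repair}, some safe policy in $\cU$ has squared distance at most $9g_k\|v-u_0\|^2/(2\gamma^2)$ from $u_k$. Restarting the preceding bound at $u_k$ gives $g_{k+l}\le36g_k\|v-u_0\|^2/(\gamma^2l)$. \hfill\qedsymbol

\subsection{Proof of Proposition~\ref{prop:nonconvex}}\label{pf:nonconvex}
The coordinate swaps $(1\,3)$ and $(2\,4)$ preserve $p_{u(t)}$ and together act transitively on the constraints. The objective in \eqref{eq:dual} is concave in $\eta$, so it has a maximizer with equal entries. These entries are positive, because $p_{u(t)}(S_j)=e^{-2}/4<1-\epsilon$.

Fix any such $\eta$. Since $p_u(x_i\ge0)=e^{u_i}/2$ for $u_i\le0$, each $p_{u(t)}(S_T)$ is a positive multiple of $e^{k_Tt}$ for an integer $k_T$, and $k_{\{1,2\}}=-1$. By \eqref{eq:expand}, $Z(u(t),\eta)$ is strictly convex in $t$. A cyclic shift of the coordinates shows that it is even, so it is strictly increasing in $|t|$. If $|s|<|t|$, using the maximizer for $u(t)$ in \eqref{eq:dual} at $u(s)$ gives $F(u(s))>F(u(t))$. \hfill\qedsymbol

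\subsection{Proof of Theorem~\ref{thm:fail}}\label{pf:fail}
All three constructions use independent coordinates $x=(t,y,w)$. Here $y\in\R^K$ is standard Gaussian, the entries of $w$ are Gaussian with unit variance, and $t$ is Gaussian with variance $\sigma^2\le1$. Put
\begin{align*}
z_k=y_k-\frac1K\sum_{l=1}^Ky_l\,,\qquad D_k=\{z_k\le-t\}\,.
\end{align*}
Because the $z_k$ sum to zero, some $D_k$ fails whenever $t>0$, although any $K-1$ of them can hold together. To obtain a system with one constraint per time step, let the state hold $x$ constant over time.

Lower bounds on $F$ come from choosing multipliers in \eqref{eq:dual}. Upper bounds come from convexity of the divergence: if the mixture $\sum_k\omega_k\,p_u(\cdot\,|E_k)$ is a feasible belief, then
\begin{align}
F(u)\le\sum_k\omega_k\log\frac1{p_u(E_k)}\,. \label{eq:primal}
\end{align}
We write $\Phi$ for the standard normal distribution function.

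\paragraph{Part (a).} Choose a minimal subfamily of the budgets with sum $B'\ge1$. Label it $1,\dots,K$, with $\epsilon_1$ the smallest, and make all other constraints vacuous. Then $K\ge2$ and $B'-1<\epsilon_1$. Hence we can fix $\tau\in(0,1)$ with
\begin{align}
\frac{K-B'}{K-1}(1-\tau)^2>(1-\epsilon_1)(1+\tau)^2\,. \label{eq:tau}
\end{align}
Let $t$ have mean $u$, let $w$ be a centered scalar, and let $\sigma=R^{-2}$ with $R\to\infty$. Set $H=\{w\ge R(1-t)\}$ and $S_k=D_k\cap H$. For fixed $u<1$, we have $\log(1/p_u(H))\sim R^2(1-u)^2/2$.

At $u=\tau$, give all $K$ constraints the multiplier $s$ defined by $e^{-(K-1)s}=p_\tau(H)$. All of them fail outside $H$, and at least one fails when $t>0$. Thus $Z\le2e^{-Ks}+p_\tau(t\le0)\le3e^{-Ks}$ for large $R$, and
\begin{align*}
F(\tau)\ge(K-B')s-\log3\sim\frac{K-B'}{K-1}\cdot\frac{R^2(1-\tau)^2}{2}\,.
\end{align*}

At $u=-\tau$, use the belief $(1-\epsilon_1)p_u(\cdot\,|S)+\epsilon_1p_u$. For large $R$, the set $S$ contains the event that $|t+\tau|\le\sigma$, $\max_kz_k\le\tau/2$ and $w\ge R(1+\tau)+1$. Hence
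\begin{align*}
F(-\tau)\le(1-\epsilon_1+o(1))\frac{R^2(1+\tau)^2}{2}\,.
\end{align*}
By \eqref{eq:tau}, $F(-\tau)<F(\tau)$ for large $R$.

By \eqref{eq:fano}, $F(u)\ge(1-\epsilon_1)\log(1/p_u(H))-\log2$. This diverges as $u\to-\infty$, and it diverges uniformly over $u\le\tau$ as $R\to\infty$. The minimum of $F$ on $(-\infty,\tau]$ is therefore attained at an interior point, and its value tends to infinity with $R$.

At $u=1$, apply \eqref{eq:primal} with $\omega_k=\epsilon_k/B'$ and
\begin{align*}
E_k=\{|t-1|\le\sigma,\ w\ge1,\ z_l\le-2\text{ for all }l\ne k\}\,.
\end{align*}
Only constraint $k$ can fail on $E_k$, and $p_1(E_k)>0$ does not depend on $R$. Thus $J^*$ stays bounded.

\paragraph{Part (b).} We reduce from 3-SAT with $m$ variables. Take integers $K\ge\max\{16,m,m/\delta\}$ and $R\ge K$. Let $\cU$ consist of those $u\in[-2R,2R]^m$ that satisfy $\pm u_i\pm u_j\pm u_l\ge-2R$ for each clause, with signs given by its literals. Let $w$ have mean $u$, and let $t$ have mean $1$ and $\sigma=1/R$. The safe regions are $D_1,\dots,D_K$ and
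\begin{align*}
S_i'=\{R(4z_1/K-2)\le w_i\le R(2-4z_2/K)\}\,,\qquad i=1,\dots,m\,.
\end{align*}
All budgets equal $1/K$, so $B\le1+\delta$.

A satisfying assignment gives some $u\in\cU\cap\{\pm2R\}^m$. Let $E_k$ be the event that $t\le1$, that $z_l\in[-1-1/K,-1]$ for all $l\ne k$, and that $\operatorname{sign}(u_i)\,w_i\in[2R,2R+1]$ for all $i$. On $E_k$ we have $z_k\le K$, and every $D_l$ with $l\ne k$ holds. If $u_i>0$, then $S_i'$ holds on every $E_k$ except possibly $E_2$. If $u_i<0$, it holds except possibly on $E_1$. The uniform mixture is therefore feasible. The condition on $z$ holds when $y$ lies in a suitable cube of side $1/(2K)$ at distance $O(K)$ from the origin. Hence \eqref{eq:primal} gives $J^*=O(K^2)$.

If the formula is unsatisfiable, every $u\in\cU$ has a coordinate with $|u_i|\le R$, since otherwise its signs would satisfy all clauses. Give $D_1$, $D_2$ and this $S_i'$ the multiplier $s=R^2/900$. Give $D_3,\dots,D_K$ the multiplier $2s$, and all others zero. Then $\eta\cdot\epsilon=2s-s/K$.

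Suppose that $t\ge14/15$ and $V_\eta<2s$. Then $S_i'$ holds and exactly one $D_k$ fails, with $k\in\{1,2\}$. It follows that $z_k\ge(K-1)t\ge7K/8$, and so $|w_i|\ge3R/2$. Therefore
\begin{align*}
Z\le e^{-2s}+\Phi(-R/15)+2\Phi(-R/2)\le\tfrac52e^{-2s}\,,
\end{align*}
and $J^*\ge R^2/(900K)-1$. Polynomially large $K$ and $R$ separate the two cases as required.

\paragraph{Part (c).} Let $t$ have mean $u$, and let $w\in\R^M$ be centered. Choose $a>0$ with $2\Phi(-a/\sqrt8)\le\delta$. The safe regions are $D_1,\dots,D_{K-1}$ and
\begin{align*}
S_i'=D_K\cap\{w_i\le a+t\}\,,\qquad i=1,\dots,M\,.
\end{align*}
The policy $u=-a/2$ violates each constraint with probability at most $\delta$. Every $u\ge1$ violates $D_1$ with probability at least $\Phi(1/\sqrt2)>3/4$.

At $u=3$, let $E_k$ require that $3\le t\le3+\sigma$ and $z_l\le-4$ for all $l\ne k$. For $k<K$, let it also require that $w_i\le a+3$ for all $i$. The uniform mixture is feasible, so
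\begin{align*}
F(3)\le(1-\epsilon)M\log\frac1{\Phi(a+3)}+c_K\,,
\end{align*}
where $c_K$ depends only on $K$.

At $u=1$, put $s=M\log(1/\Phi(a+2))$. Give $D_1,\dots,D_{K-1}$ the multiplier $Ms$, and give each $S_i'$ the multiplier $(M+1)s/M$. Then $\eta\cdot\epsilon=Ms+\epsilon s$. Suppose that $0<t<2$. If $D_K$ fails, then $V_\eta\ge(M+1)s$. Otherwise another $D_k$ fails, so $V_\eta\ge Ms$, and $V_\eta\ge(M+1)s$ unless all $w_i\le a+2$. The latter event has probability $e^{-s}$. For $\sigma$ small enough in terms of $M$, we obtain $Z\le3e^{-(M+1)s}$ and
\begin{align*}
F(1)\ge(1-\epsilon)M\log\frac1{\Phi(a+2)}-\log3\,.
\end{align*}

Thus $F(1)>F(3)$ for large $M$. Since $p_u(D_1)\to0$ as $u\to\infty$, inequality \eqref{eq:fano} gives $F(u)\to\infty$. Hence $F$ has a local minimizer in $(1,\infty)$.

Finally, the objective in \eqref{eq:em} is convex and majorizes $F$, so $F\le F(u_k)$ on the whole segment from $u_k$ to $u_{k+1}$. If $u_0>1$ and $F(u_0)<F(1)$, the iterates can therefore never reach or cross $1$. \hfill\qedsymbol

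\begin{thebibliography}{}

\bibitem[Beck and Teboulle, 2009]{beck}
Beck, A. and Teboulle, M. (2009).
A fast iterative shrinkage-thresholding algorithm for linear inverse problems.
{\em SIAM Journal on Imaging Sciences}, 2(1):183--202.

\bibitem[Blackmore et~al., 2011]{blackmore}
Blackmore, L., Ono, M., and Williams, B.~C. (2011).
Chance-constrained optimal path planning with obstacles.
{\em IEEE Transactions on Robotics}, 27(6):1080--1094.

\bibitem[Boucheron et~al., 2013]{boucheron}
Boucheron, S., Lugosi, G., and Massart, P. (2013).
{\em Concentration Inequalities: A Nonasymptotic Theory of Independence}.
Oxford University Press.

\bibitem[Bretagnolle and Huber, 1979]{bretagnolle}
Bretagnolle, J. and Huber, C. (1979).
Estimation des densit\'es: risque minimax.
{\em Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 47:119--137.

\bibitem[Csisz\'ar, 1975]{csiszar}
Csisz\'ar, I. (1975).
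$I$-divergence geometry of probability distributions and minimization problems.
{\em Annals of Probability}, 3(1):146--158.

\bibitem[Csisz\'ar and Tusn\'ady, 1984]{tusnady}
Csisz\'ar, I. and Tusn\'ady, G. (1984).
Information geometry and alternating minimization procedures.
{\em Statistics and Decisions}, Supplement 1:205--237.

\bibitem[Danskin, 1967]{danskin}
Danskin, J.~M. (1967).
{\em The Theory of Max-Min and its Application to Weapons Allocation Problems}.
Springer.

\bibitem[Edwards and Sokal, 1988]{edwards}
Edwards, R.~G. and Sokal, A.~D. (1988).
Generalization of the Fortuin--Kasteleyn--Swendsen--Wang representation and Monte Carlo algorithm.
{\em Physical Review D}, 38(6):2009--2012.

\bibitem[Friston, 2010]{friston}
Friston, K.~J. (2010).
The free-energy principle: a unified brain theory?
{\em Nature Reviews Neuroscience}, 11(2):127--138.

\bibitem[Ganchev et~al., 2010]{ganchev}
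Ganchev, K., Gra\c{c}a, J., Gillenwater, J., and Taskar, B. (2010).
Posterior regularization for structured latent variable models.
{\em Journal of Machine Learning Research}, 11:2001--2049.

\bibitem[Hardt et~al., 2018]{hardt}
Hardt, M., Ma, T., and Recht, B. (2018).
Gradient descent learns linear dynamical systems.
{\em Journal of Machine Learning Research}, 19(29):1--44.

\bibitem[Kunstner et~al., 2021]{kunstner}
Kunstner, F., Kumar, R., and Schmidt, M. (2021).
Homeomorphic-invariance of EM: Non-asymptotic convergence in KL divergence for exponential families via mirror descent.
In {\em International Conference on Artificial Intelligence and Statistics}.

\bibitem[L\'azaro-Gredilla et~al., 2024]{lazaro}
L\'azaro-Gredilla, M., Ku, L.~Y., Murphy, K.~P., and George, D. (2024).
What type of inference is planning?
In {\em Advances in Neural Information Processing Systems}.

\bibitem[Levine, 2018]{levine}
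Levine, S. (2018).
Reinforcement learning and control as probabilistic inference: Tutorial and review.
{\em arXiv preprint arXiv:1805.00909}.

\bibitem[Milosevic et~al., 2026]{milosevic}
Milosevic, N., Hinrichs, N., and Scherf, N. (2026).
Active inference as a convex Markov decision process.
{\em arXiv preprint arXiv:2607.20152}.

\bibitem[Nuijten et~al., 2026]{nuijten}
Nuijten, W. W.~L., Lukashchuk, M., van~de Laar, T., and de~Vries, B. (2026).
What type of inference is active inference?
{\em arXiv preprint arXiv:2606.04935}.

\bibitem[Pr\'ekopa, 1973]{prekopa}
Pr\'ekopa, A. (1973).
On logarithmic concave measures and functions.
{\em Acta Scientiarum Mathematicarum (Szeged)}, 34:335--343.

\bibitem[\c{S}en\"oz et~al., 2021]{senoz}
\c{S}en\"oz, \.{I}., van~de Laar, T., Bagaev, D., and de~Vries, B. (2021).
Variational message passing and local constraint manipulation in factor graphs.
{\em Entropy}, 23(7):807.

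\bibitem[van~de Laar et~al., 2021]{laar}
van~de Laar, T., \c{S}en\"oz, \.{I}., \"Oz\c{c}elikkale, A., and Wymeersch, H. (2021).
Chance-constrained active inference.
{\em Neural Computation}, 33(10):2710--2735.

\bibitem[Wang et~al., 2026]{wang}
Wang, J., Sharifi, S., and Fazlyab, M. (2026).
Generalized model predictive path integral control as expectation--maximization.
{\em arXiv preprint arXiv:2606.00317}.

\bibitem[Yedidia et~al., 2005]{yedidia}
Yedidia, J.~S., Freeman, W.~T., and Weiss, Y. (2005).
Constructing free-energy approximations and generalized belief propagation algorithms.
{\em IEEE Transactions on Information Theory}, 51(7):2282--2312.

\end{thebibliography}

\end{document}
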